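# Provable Takeover of S.G.D. on ReLU Nets by Weak Online Label Poisoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the damage done to stochastic gradient descent (S.G.D.) by small online label corruptions can accumulate. Take a sum of $k$ ReLU gates with Gaussian inputs and orthonormal true weights, and an adversary who may move each label by at most $\theta$, with probability $\beta$. We prove an all-or-nothing transition at $\beta\theta=\Theta(1)$, although the labels have standard deviation $\Theta(\sqrt k)$. Below it, the risk of small-step S.G.D. degrades gracefully, as $O(\beta^2\theta^2)$. Above it, the adversary can pull S.G.D. out of the global minimum and, in polynomial time, replace all $k$ gates by gates of its choice orthogonal to the true ones. The risk then exceeds half the variance of the labels.

From the standard random initialization in dimension $n$, strength $\beta\theta=O(n^{-1/2})$ already prevents learning for exponentially long, for every fixed $k\ge2$.

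For a single gate we give a distribution on which an arbitrarily weak attack, blind to the weights, ruins S.G.D. permanently. The label-gated algorithm of Karmakar and Mukherjee is unharmed by the same stream. So under their assumptions the two processes need not be close.

## 1 Introduction

Neural nets are often trained on a stream of examples whose labels cannot be verified. The simplest place to ask what a small corruption of these labels can do is the problem

$$\min_W R(W):=\mathbb E_{x\sim\mathcal D}\big[(f_W(x)-f_V(x))^2\big],\qquad f_W(x)=\sum_{j=1}^k \mathrm{ReLU}(w_j^\top x).$$

Here $W\in\mathbb R^{k\times n}$ has rows $w_j$, and the true weights $V$ have rows $v_j$.

Karmakar and Mukherjee [1] considered an online adversary who, with probability $\beta$, may change the current label by at most $\theta$. For $k=1$ they analyzed a modification of S.G.D. in which the label decides whether an example is used, and they proved that its error degrades gracefully in $\beta$ and $\theta$. True S.G.D. behaved almost identically in their experiments. They asked whether the two processes are provably close, and suggested this as a route to S.G.D. on nets with more gates.

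There is a natural guess for the answer. Call $\beta\theta$ the *strength* of the attack. If the corruption is a fixed function $\xi(x)$, then the mean dynamics of S.G.D. is the gradient flow of $\frac12\mathbb E(f_W-f_V-\beta\xi)^2$. This quantity does not increase along the flow. So, starting from $V$, the triangle inequality gives

$$R(W)\le 4\beta^2\theta^2\quad\text{at all times.}\tag{1}$$

We show that nothing like (1) holds in general against the online adversary. It can spend its whole strength on one part of the model, leave that part where the gradient does not repair it, and then reuse the same strength on the next part.

### 1.1 A summary of the results

*Firstly,* in Section 2 we treat one gate under the assumptions of [1]. For all $\beta,\theta>0$ there is a distribution on which an attack of finite duration takes S.G.D. from the exact optimum to risk at least $1/2$, forever. The algorithm of [1] has risk at most $\beta^2\theta^2$ during this attack and recovers fully afterwards.

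*Secondly,* in Section 3 we prove the main result, for Gaussian inputs and $k$ orthonormal gates. Below a constant strength, a bound like (1) holds against every online adversary. Above a larger constant strength, the adversary can rewrite the entire net. Relative to the standard deviation of the labels, the breakdown strength of S.G.D. is therefore $\Theta(k^{-1/2})$.

*Thirdly,* in Section 3.1 we show that from a random initialization the breakdown strength vanishes with the dimension, already for two gates.

The main result rests on two facts. An adversary of strength $\beta\theta$ can push the weights in any direction with a force of order $\beta\theta$, uniformly in $k$ and $n$. And there is a path from $V$ to risk $\Omega(k)$ along which the gradient has norm $O(1)$.

### 1.2 Comparison to earlier literature

The guarantees in [1], and their extension to certain depth-2 nets in [2], concern non-gradient algorithms. Gradient methods on one gate with arbitrary label noise are analyzed in [3, 4], but there the noisy distribution is fixed in time.

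Yehudai and Shamir [5] showed that S.G.D. on one gate can fail because inputs that are inactive at initialization stay inactive. Section 2 borrows their use of inputs with private coordinates. In our case every input starts active and exactly fitted.

The model of Section 3 is a standard one. Its local minima are studied in [6, 7], and its strong convexity near $V$ in [8]. The symmetric phase that we use in Section 3.1 goes back to Saad and Solla [9].

The closest attack we know is that of Yin et al. [10], who observed that bounded adversarial errors in the *gradient* can hold an optimizer at a saddle point. Theorem 3.2 realizes this idea using labels alone. Theorem 3.1 needs more, since S.G.D. starts at a nondegenerate global minimum and is driven uphill by $\Omega(k)$.

Online poisoning was formulated as a control problem in [11], and choosing each label greedily to approach a target appears in machine teaching [12]. Accumulative attacks, and attacks that exploit dying gates, are proposed in [13, 14]. Parameter drift under small disturbances is classical for poorly excited linear filters [15]. We know of no earlier proof that label corruptions of vanishing relative size can make S.G.D. lose a constant fraction of a function that it had fitted exactly.

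## 2 Re-examining S.G.D. on a single ReLU gate

Norms and inner products of matrices are Frobenius. Let $J_W(x)$ be the $k\times n$ matrix with rows $\mathbf 1\{w_j^\top x>0\}\,x$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute.

> **Algorithm 1: Mini-batch S.G.D. with an online label-poisoning adversary.**
>
> For $t=0,1,\dots$:
> 1. Sample $x_{t,1},\dots,x_{t,b}\sim\mathcal D$ and coins $\alpha_{t,i}\sim\mathrm{Bernoulli}(\beta)$, all independently.
> 2. The adversary picks $\xi_{t,i}\in[-\theta,\theta]$ and returns $y_{t,i}=f_V(x_{t,i})+\alpha_{t,i}\xi_{t,i}$.
> 3. Set $W_{t+1}=W_t-\frac\eta b\sum_i\big(f_{W_t}(x_{t,i})-y_{t,i}\big)J_{W_t}(x_{t,i})$.

All our results hold for every batch size $b$. For $k=1$ we write $w_*$ for the true weight. The *label-gated algorithm* of [1] replaces step 3 by

$$w_{t+1}=w_t-\frac\eta b\sum_i\mathbf 1\{y_{t,i}>\theta\}\,(w_t^\top x_{t,i}-y_{t,i})\,x_{t,i}.$$

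Its analysis assumes finite moments and $\lambda_1(\theta):=\lambda_{\min}\,\mathbb E[\mathbf 1\{w_*^\top x>2\theta\}xx^\top]>0$.

Let $e_0,e_1,\dots,e_N,e_1',\dots,e_N'$ be an orthonormal basis of $\mathbb R^{2N+1}$. We define $\mathcal D_N$ as an equal mixture of two kinds of input:

- a *dense* input $x=e_0+N^{-1/2}\sum_i\zeta_ie_i$, with independent uniform signs $\zeta_i$;
- a *sparse* input $x=e_i+e_i'$, with $i$ uniform in $\{1,\dots,N\}$.

We take $w_*=e_0+\sum_ie_i'$. Every input has norm $\sqrt2$ and true label $1$. For $\theta<1/2$ we have $\lambda_1(\theta)=(3-\sqrt5)/(4N)>0$.

**Theorem 2.1 (An arbitrarily weak attack ruins S.G.D. permanently. Proof in Appendix A).** *Let $\theta\in(0,\frac12)$, $\beta\in(0,1]$, $\delta\in(0,1)$, $N=\lceil10^4/(\beta\theta)^2\rceil$ and $\eta\le c\delta/N^3$. Start both algorithms at $w_*$, with $\mathcal D=\mathcal D_N$. There is an attack, depending only on the time and the current input, which ends before a time $T_1=O(N^2/\eta)$ and for which the following hold with probability at least $1-\delta$.*

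*(i) S.G.D. has $R(w_t)\ge\frac12$ for every $t\ge T_1$.*

*(ii) The label-gated algorithm has $R(w_t)\le\beta^2\theta^2$ for every $t\le T_1$, and $w_t\to w_*$.*

**Remark.** The attack has $N$ phases. In phase $i$ the mean labels are those of $w_*+10(e_i-e_i')$, which differ from the true labels by at most $10/\sqrt N$. When the phase ends, the dense inputs pull the $e_i$ coordinate back faster than the $e_i'$ coordinate can follow. The gate switches off on the $i$-th sparse input, and S.G.D. never learns from that input again. The label-gated algorithm keeps using it.

The distribution $\mathcal D_N$ was built for the attack. In the next section we shall see that with several gates the Gaussian distribution suffices.

## 3 Poisoning S.G.D. on a net of ReLU gates with Gaussian inputs

In this section $\mathcal D=\mathcal N(0,I_n)$ and $v_1,\dots,v_k$ are orthonormal. The true label has variance $(\frac12-\frac1{2\pi})k$, and the best affine predictor has risk $(\frac14-\frac1{2\pi})k$. All attacks in this section have the following form.

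> **Algorithm 2: Steering along a reference sequence $U_0,U_1,\dots$**
>
> At step $t$, on input $x$, choose $\xi=-\theta\cdot\mathrm{sign}\langle J_{W_t}(x),W_t-U_t\rangle$.

**Definition 1.** Given a radius $\rho>0$ and a horizon $T\ge1$, we put

$$M=k^3n^2(1+\theta)^2,\qquad \delta_T=3T\exp\Big(-\frac{c\rho^2}{\eta M}\Big).$$

**Theorem 3.1 (An all-or-nothing transition. Proof in Appendix B).** *There are absolute constants $c,C$ for which the following holds. Run Algorithm 1 with $\|W_0-V\|\le\rho/2$ and $\eta\le c\rho^2/M$.*

***Case I: Graceful degradation.*** *Suppose $C\beta\theta\le\rho\le c$. Against every adversary, the event $E=\{\max_{t\le T}\|W_t-V\|\le\rho\}$ has probability at least $1-\delta_T$, and*

$$\mathbb E\Big[\mathbf 1_E\,\frac1T\sum_{t<T}R(W_t)\Big]\le18\Big(\beta^2\theta^2+\eta kn\beta\theta^2+\frac{\rho^2}{\eta T}\Big).$$

***Case II: Takeover.*** *Suppose $\beta\theta\ge C$, $k\ge C$, $n\ge2k$ and $\rho\le1/(4k^2)$. Let $z_1,\dots,z_k$ be any orthonormal vectors orthogonal to all the $v_i$. There is an attack such that, with probability at least $1-\delta_T$, for all $t$ with $k/\eta\le t\le T$,*

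$$\max_j\|w_{t,j}-z_j\|\le\frac C{\sqrt k}\qquad\text{and}\qquad R(W_t)\ge\Big(\frac12-\frac1\pi\Big)k-C.$$

**Remark 1.** We note the following points about Theorem 3.1.

**(a)** *The attack is weak.* In Case II it is enough to move every label by $O(k^{-1/2})$ standard deviations. It is also enough to move a random $O(k^{-1/2})$ fraction of the labels by one standard deviation.

**(b)** *The damage is large.* As $k\to\infty$, the lower bound on the risk tends to about $53\%$ of the label variance. This is twice the risk of the best affine predictor.

**(c)** *The time is polynomial.* With $\rho=1/(4k^2)$, any sufficiently small inverse-polynomial step size is allowed. The takeover needs $\lceil k/\eta\rceil$ steps, and the horizon $T$ can be exponential in $1/\eta$. We have not optimized the polynomial.

**(d)** *What the adversary knows.* Algorithm 2 uses $W_t$, which the adversary can compute from $W_0$, $\eta$ and the stream it has labelled. It never alters or reorders the inputs.

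**(e)** *Limits.* The attack of Case II continues after the takeover, though Corollary 3.3 shows that it may then become arbitrarily weak. It also raises the training loss, so a learner who monitors that loss would notice it.

**(f)** *One gate.* Case I includes $k=1$ with Gaussian inputs, the setting of the experiments in [1]. There it gives graceful degradation for true S.G.D. near the optimum.

### 3.1 Starting from a random initialization

If the adversary is present from the start, far less strength is needed.

**Theorem 3.2 (A vanishing attack prevents learning. Proof in Appendix B).** *For every $k\ge2$ and $\delta\in(0,1)$ there is $C'=C'(k,\delta)$ for which the following holds. Let the rows of $W_0$ be independent $\mathcal N(0,I_n/n)$ vectors, and suppose*

$$n\ge C',\qquad\beta\theta\ge\frac{C'}{\sqrt n},\qquad\eta\le\eta_0:=\frac1{C'n^3(1+\theta)^2}.$$

*There is an attack such that, with probability at least $1-\delta-3Te^{-\eta_0/\eta}$, we have $R(W_t)\ge(k-1)/16$ for all $t\le T$.*

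Thus, already for two gates, small-step S.G.D. from this initialization has no dimension-free risk bound that tends to zero with $\beta\theta$.

**Corollary 3.3.** *In Case II of Theorem 3.1 fix any $\theta'\in(0,\theta]$, and take $\rho$ and then $\eta$ small enough. From step $\lceil k/\eta\rceil$ on, the adversary can use magnitude $\theta'$ and still keep $R(W_t)\ge(k-1)/16$ up to time $T$. The failure probability is at most $6Te^{-c'/\eta}$, where $c'>0$ does not depend on $\eta$ or $T$.*

### 3.2 Near-optimality of Theorem 3.1

Case I applies whenever $\beta\theta\le c/C$, and Case II whenever $\beta\theta\ge C$. So the strength used by the takeover is optimal up to an absolute constant. Across this window the worst-case risk jumps from $O(1)$ to $\Omega(k)$.

The failure is not caused by a lack of information. Averaged over any period, the mean corruption at each input is at most $\beta\theta$. Hence a global minimizer of the expected square loss on the pooled stream satisfies (1). What the adversary exploits is that S.G.D. responds only to the current gradient.

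## 4 Conclusion

We have determined, up to a constant, the strength of online label poisoning that small-step S.G.D. tolerates near the optimum of a standard $k$-gate model. It is set by the size of one gate, however large the net is. We have also shown that gating by the label, as in [1], can be far more robust than S.G.D. even on one gate.

It remains open whether, with Gaussian inputs, an attack blind to the weights can do permanent damage of order $k$. It would also be interesting to treat step sizes of order $1/(kn)$, and to find how the breakdown strength depends on depth.

## Appendix A. Proofs of Section 2

### A.1 Proof of Theorem 2.1

Put $\omega=\eta/(2N)$ and $\epsilon=1/(100\sqrt N)$, and note that $\sqrt N\ge200$. Split time into $N+1$ phases of $\lceil15/\omega\rceil$ steps each, ending at $T_1$. In phase $i\le N$ the adversary uses $\xi=10\zeta_i/(\beta\sqrt N)$ on dense inputs, so $|\xi|\le\theta$. In all other cases $\xi=0$.

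**The mean dynamics.** Write

$$w-w_*=ue_0+\sum_i\ell_ie_i+\sum_iq_ie_i',\qquad s_i=\ell_i+q_i,\qquad\chi(s)=s\,\mathbf 1\{s>-1\}.$$

The $i$-th sparse input is active exactly when $s_i>-1$. Let $\mathcal Q$ be the region where $|u|+\|\ell\|_1/\sqrt N<1$ and $\max_is_i\le6$. In $\mathcal Q$ all dense inputs are active, each step has norm $O(\eta)$, and the expected increments of $u$, $\ell_i$ and $q_i$ are

$$-\frac\eta2u,\qquad\omega\big(10\cdot\mathbf 1\{\text{phase }i\}-\ell_i-\chi(s_i)\big),\qquad-\omega\chi(s_i).\tag{2}$$

Let $S_t$ be the martingale of increments minus their conditional means, stopped on leaving $\mathcal Q$. By Doob's inequality,

$$\mathbb P\big[\max_{t\le T_1}\|S_t\|>\epsilon\big]\le C\eta^2T_1/\epsilon^2=O(\eta N^3)\le\delta/2.$$

We assume from now on that this event does not occur. The bounds below hold for $t\le T_1$, up to and including any exit time from $\mathcal Q$. Lemma C.1 gives $|u|\le3\epsilon$.

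**Block $i$ until the end of phase $i$.** While $s_i>-1$, the pair $(\ell_i,q_i)$ follows a linear recursion with matrix $I-\omega H$, where

$$H=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad\text{with eigenvalues }\lambda_\pm=\frac{3\pm\sqrt5}2.$$

The noise-free solution is $0$ before phase $i$. After $j$ steps of that phase it is $\big(I-(I-\omega H)^j\big)(10,-10)^\top$. This has norm at most $10\sqrt2$, and its coordinates sum to

$$\tfrac{10}{\sqrt5}\big((1-\omega\lambda_-)^j-(1-\omega\lambda_+)^j\big)\in[0,4.5].$$

By Lemma C.1 and induction, the true pair is within $3\epsilon$ of this solution, and $-1<s_i\le5$ throughout. Since $10\sqrt2e^{-15\lambda_-}+3\epsilon\le0.05$, the phase ends within $0.05$ of $(10,-10)$.

**Block $i$ after phase $i$.** We always have $-\chi\le1$. By (2) and Lemma C.1, $j$ steps after the phase ends,

$$\ell_i\le1+9.05(1-\omega)^j+3\epsilon,\qquad q_i\le-9.95+j\omega+2\epsilon.$$

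Let $j_0=\lceil2/\omega\rceil$. For $j\le j_0$ these bounds give $\ell_i\le10.1$, $q_i\le-7.9$ and $s_i\le2.2$. Hence $\chi(s_i)\le2.2$, and Lemma C.1 gives $\ell_i\ge-2.3$ over the same period.

For all $j\ge j_0$ the first bound gives $\ell_i\le2.3$. Only the $i$-th sparse input can change $q_i$, and only when it is active. So by induction, from $j_0$ on, $s_i\le-5.6$ and $q_i$ is frozen. Now $\chi(s_i)=0$, and Lemma C.1 gives

$$|\ell_i|\le2.3(1-\omega)^{j-j_0}+3\epsilon.$$

In particular, $|\ell_i|\le2.3e^{-12m}+3\epsilon$ once $m\ge1$ full phases have passed since phase $i$ ended.

**Proof of (i).** Summing over the current block, the previous block and all others gives $\|\ell\|_1\le27+3\epsilon N$. Therefore $|u|+\|\ell\|_1/\sqrt N\le0.2$ and $\max_is_i\le5$. So the process does not leave $\mathcal Q$ by time $T_1$.

At time $T_1$ we have $\|(u,\ell)\|\le0.1$ and $q_i\le-7.9$ for every $i$. In any such state all sparse inputs are inactive. A clean step then leaves $q$ unchanged, and multiplies $(u,\ell)$ by $I-\frac\eta b\sum xx^\top$, where the sum is over the active dense inputs. This matrix has operator norm at most $1$. So these conditions persist forever, and the gate outputs $0$ on half of the distribution.

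**Proof of (ii).** Every label exceeds $\theta$, so the label-gated algorithm uses every example. It therefore follows (2) everywhere, with $\chi(s)=s$. We stop its martingale when $|u|>1$ or $\|(\ell,q)\|>22$. As before, this martingale stays below $\epsilon$ with probability at least $1-\delta/2$.

The noise-free block $i$ is zero before phase $i$, and has norm at most $10\sqrt2$ during phases $i$ and $i+1$. In each phase after phase $i$ its norm is multiplied by at most $e^{-15\lambda_-}<0.004$. Lemma C.1 thus gives $|u|\le3\epsilon$ and $\|(\ell,q)\|\le21$ up to time $T_1$. Since ReLU is $1$-Lipschitz,

$$R(w_t)\le\frac{u^2}2+\frac{\lambda_+}{2N}\|(\ell,q)\|^2\le\frac{600}N\le\beta^2\theta^2.$$

After $T_1$, each step multiplies $\mathbb E\|w_t-w_*\|^2$ by at most $1-\eta\lambda_1(\theta)$. These expectations are summable, so $w_t\to w_*$ almost surely. ∎

## Appendix B. Proofs of Section 3

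We write $d_j=w_j/\|w_j\|$. For functions of $x$, $\|\cdot\|_p$ is the Gaussian $L^p$ norm. The mean clean gradient is $G(W)=\mathbb E[(f_W-f_V)J_W]=\frac12\nabla R(W)$, with rows $G_j$.

We use two standard facts.

**Hermite expansion.** Let $P_m$ be the projection onto Hermite degree $m$. That space is isometric to the symmetric tensors of order $m$, and $P_m\mathrm{ReLU}(w_j^\top x)$ corresponds to $\sigma_m\|w_j\|d_j^{\otimes m}$. Here $\sigma_m\ne0$ for even $m$, and

$$\sigma_2^2=\frac1{4\pi},\qquad\sum_{m\ge0}\sigma_m^2=\frac12,\qquad\sum_{m\ge2}\sigma_m^2=\frac14-\frac1{2\pi}.$$

**Hypercontractivity** [16, Chapter 5]. A polynomial $p$ of degree at most $m$ satisfies $\|p\|_4\le3^{m/2}\|p\|_2$.

### B.1 The force available to the adversary

**Lemma B.1.** *Let $W$ have nonzero rows. Then $\mathbb E|\langle J_W(x),\Delta\rangle|\ge a\|\Delta\|$ for all $\Delta$, in each of the following cases.*

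*(i) $\sum_{l\ne j}(d_j^\top d_l)^2\le\frac1{50}$ for every $j$. Here $a=a_0\in(0,1)$ is absolute.*

*(ii) $|d_j^\top d_l|\le1-\epsilon$ for all $j\ne l$. Here $a>0$ depends only on $k$ and $\epsilon$.*

*Proof.* Write $h=\langle J_W,\Delta\rangle=\sum_jh_j$, where $h_j=\mathbf 1\{d_j^\top x>0\}\Delta_j^\top x$. The function $h_j$ is the $L^2$ derivative of $\mathrm{ReLU}(w^\top x)$ at $w=d_j$ in the direction $\Delta_j$. So $P_mh_j$ corresponds to $\sigma_mT_j$, where

$$T_j=(d_j^\top\Delta_j)\,d_j^{\otimes m}+\sum_{i=1}^md_j^{\otimes(i-1)}\otimes\Delta_j^\perp\otimes d_j^{\otimes(m-i)}$$

and $\Delta_j^\perp$ is the part of $\Delta_j$ orthogonal to $d_j$. These $m+1$ terms are orthogonal, and each has at least $m-1$ factors equal to $d_j$. Hence, for $m\ge2$,

$$\|T_j\|\ge\|\Delta_j\|,\qquad|\langle T_j,T_l\rangle|\le(m+1)^2|d_j^\top d_l|^{m-2}\|\Delta_j\|\|\Delta_l\|.\tag{3}$$

Choose an even $m$ with $(m+1)^2\sum_{l\ne j}|d_j^\top d_l|^{m-2}\le\frac12$ for all $j$. In case (i), $m=4$ works. In case (ii), some $m=m(k,\epsilon)$ works. Let $p=\sum_{i\le m}P_ih$. Then (3) gives

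$$\|p\|_2^2\ge\|P_mh\|_2^2\ge\tfrac12\sigma_m^2\|\Delta\|^2.$$

By Hölder's inequality and hypercontractivity,

$$\|p\|_2^2=\mathbb E[hp]\le\|h\|_{4/3}\|p\|_4\le(\|h\|_1\|h\|_2)^{1/2}\,3^{m/2}\|p\|_2.$$

Thus $\|h\|_1\ge3^{-m}\|p\|_2^2/\|h\|_2$. Since $\|h\|_2\le\sqrt k\|\Delta\|$, this proves (ii).

In case (i) we have $|d_j^\top d_l|<1/7$, so $(i+1)^2|d_j^\top d_l|^{i-4}\le25$ for all $i\ge4$. Applying (3) in every degree $i>4$ gives

$$\|h-p\|_2^2\le\sum_j\|h_j\|_2^2+\tfrac{25}{50}\sum_{i>4}\sigma_i^2\,\|\Delta\|^2\le\|\Delta\|^2.$$

So $\|h\|_2\le\|p\|_2+\|\Delta\|\le C\|p\|_2$, which proves (i). ∎

For unit vectors $d,d'$ at angle $\phi$, define

$$e(d,d')=\big(\tfrac\pi2-\phi\big)d'+(\sin\phi-1)d,\qquad\gamma=\tfrac\pi2-1.$$

The function $e$ is $O(1)$-Lipschitz in each argument. It satisfies $e(d,d)=\gamma d$ and $e(d,d')=(d^\top d')d'+O((d^\top d')^2)$.

**Lemma B.2.** *Let $W$ have nonzero rows, and put $\mu=\sum_l\|w_l\|-k$. Then*

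$$2\pi G_j=\frac\pi2\sum_l(w_l-v_l)+(\mu+\gamma\|w_j\|)d_j-e(d_j,v_j)+\sum_{l\ne j}\big(\|w_l\|e(d_j,d_l)-e(d_j,v_l)\big).\tag{4}$$

*If the rows of $U$ have norms in $[r,B]$, with $B\ge1$, and $\|W-U\|\le r/2$, then $\|G(W)-G(U)\|\le C(kB/r)\|W-U\|$.*

*Proof.* For a unit vector $d$ at angle $\phi$ to $u$, the standard Gaussian formula (see [6]) is

$$2\pi\,\mathbb E\big[\mathbf 1\{d^\top x>0\}\mathrm{ReLU}(u^\top x)\,x\big]=(\pi-\phi)u+\|u\|\sin\phi\;d.\tag{5}$$

The right side equals $\frac\pi2u+\|u\|d+\|u\|e(d,u/\|u\|)$. Summing over the gates gives (4).

The expression (5) is $O(1)$-Lipschitz in $u$ and $O(\|u\|)$-Lipschitz in $d$. The direction of row $j$ differs between $W$ and $U$ by at most $2\|w_j-u_j\|/r$. Summing again gives the second claim. ∎

**Lemma B.3 (Steering).** *Let $\rho,\kappa\in(0,1]$ and $B\ge1$. Let $U_0,U_1,\dots$ be fixed at time $0$, with rows of norm at most $B$ and $\|U_{t+1}-U_t\|\le B\eta$. Suppose that whenever $\|W-U_t\|\le\rho$,*

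$$\mathbb E|\langle J_W,\Delta\rangle|\ge a\|\Delta\|\ \text{ for all }\Delta,\qquad\Big\|G(W)+\frac{U_{t+1}-U_t}\eta\Big\|\le a\beta\theta-\kappa.$$

*Suppose also that $\|W_0-U_0\|\le\rho/2$ and $\eta\le c\kappa\rho/(B^2M)$. Then under Algorithm 2,*

$$\mathbb P\big[\max_{t\le T}\|W_t-U_t\|>\rho\big]\le3T\exp\Big(-\frac{c\kappa\rho}{\eta B^2M}\Big).$$

*Proof.* Write $\Delta_t=W_t-U_t$ and $\Delta_{t+1}=\Delta_t+\eta Y_t$. Let $\mathbb E_t$ be the expectation given the past. If $\|\Delta_t\|\le\rho$, then

$$\mathbb E_t\langle Y_t,\Delta_t\rangle=-\Big\langle G(W_t)+\frac{U_{t+1}-U_t}\eta,\Delta_t\Big\rangle-\beta\theta\,\mathbb E|\langle J_{W_t},\Delta_t\rangle|\le-\kappa\|\Delta_t\|.$$

Moreover, for any adversary,

$$\|Y_t\|\le CBk^{3/2}(1+\theta)\cdot\frac1b\sum_i\big(1+\|x_{t,i}\|^2\big).$$

By Jensen's inequality and the $\chi^2$ moment generating function,

$$\mathbb E_t\exp(\|Y_t\|/K)\le2\qquad\text{for }K=CB\sqrt M.\tag{6}$$

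Lemma C.2 now gives the claim. ∎

### B.2 Proof of Theorem 3.1

**Case I.** Let $\Delta=W-V$ with $\|\Delta\|\le c$, and put $r=f_W-f_V$ and $h=\langle J_W,\Delta\rangle$.

For $l\ne j$ we have $d_j^\top d_l=(d_j-v_j)^\top v_l+d_j^\top(d_l-v_l)$, and $\|d_j-v_j\|\le2\|\Delta_j\|$. So $\sum_{l\ne j}(d_j^\top d_l)^2\le16\|\Delta\|^2$. Lemma B.1(i) therefore gives $\|h\|_2\ge a_0\|\Delta\|$.

Next we compare $h$ with $r$. We have $h-r=\sum_jg_j$, where

$$0\le g_j=\mathrm{ReLU}(v_j^\top x)-\mathbf 1\{w_j^\top x>0\}v_j^\top x\le|v_j^\top x|\,\mathbf 1\{|v_j^\top x|\le|\Delta_j^\top x|\}.$$

Fix $j\ne l$, and put $X_j=v_j^\top x$ and $X_l=v_l^\top x$. For $i\in\{j,l\}$ we can write

$$|\Delta_i^\top x|\le\|\Delta_i\|\,(|X_j|+|X_l|+|N_i|),$$

where $N_j,N_l$ are centered Gaussians of variance at most $1$, jointly independent of $(X_j,X_l)$. Put $L=|N_j|+|N_l|$. Since $\|\Delta_i\|\le1/4$, the event $g_jg_l\ne0$ forces $|X_j|+|X_l|\le L/2$, and hence $|X_i|\le2\|\Delta_i\|L$ for both $i$.

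Integrating over $X_j$ and $X_l$ first gives $\mathbb E[g_jg_l]\le C\|\Delta_j\|^2\|\Delta_l\|^2$. The same argument with one variable gives $\mathbb Eg_j^2\le C\|\Delta_j\|^3$. Hence $\|h-r\|_2\le C\|\Delta\|^{3/2}\le\frac12\|h\|_2$, once $c$ is small. It follows that

$$\mathbb E[rh]\ge\tfrac12\|h\|_2^2,\qquad R(W)\le\tfrac94\|h\|_2^2.$$

Write $\Delta_{t+1}=\Delta_t+\eta Y_t$. Against any adversary, whenever $\|\Delta_t\|\le\rho$,

$$\mathbb E_t\langle Y_t,\Delta_t\rangle\le-\tfrac12\|h\|_2^2+\beta\theta\|h\|_2.\tag{7}$$

Take $C\ge8/a_0$. If $\|\Delta_t\|\ge\rho/2$, then $\|h\|_2\ge4\beta\theta$, and (7) is at most $-(a_0^2\rho/8)\|\Delta_t\|$. Lemma C.2 and (6) give $\mathbb P[E]\ge1-\delta_T$.

For the risk, note that $r$ is positively homogeneous, so $\mathbb E[r^2\|x\|^2]=(n+2)R$. Therefore

$$\mathbb E_t\|Y_t\|^2\le2k(n+2)R(W_t)+2kn\beta\theta^2.$$

The right side of (7) is at most $-\frac19R(W_t)+\beta^2\theta^2$. Since $\eta\le1/(18k(n+2))$, we obtain

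$$\mathbb E_t\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2-\tfrac\eta9R(W_t)+2\eta\beta^2\theta^2+2\eta^2kn\beta\theta^2.$$

Summing up to time $T$, or the first exit from the ball if that comes earlier, proves Case I.

**Case II.** We construct a path $U(\tau)$, $0\le\tau\le k$, that turns the gates one at a time.

*Step 1: The path.* Let $p_j=\min\{1,\max\{0,\tau-j+1\}\}$ be the progress of gate $j$. The mean progress is $\bar p=\tau/k$. Put

$$u_j=\cos\tfrac{\pi p_j}2\,v_j+\sin\tfrac{\pi p_j}2\,z_j,\qquad\nu_j=1+\bar p-p_j,\qquad\bar u=\frac1k\sum_j\nu_ju_j,\qquad\bar v=\frac1k\sum_jv_j.$$

The $u_j$ are orthonormal, $\sum_j\nu_j=k$, and $1/k\le\nu_j\le2$. The rows of $U(\tau)$ are

$$w_j=\nu_j\big(s(u_j-\bar u)+\bar v\big),$$

where

$$s=1-\frac{F(1)-k+\gamma\bar p}k,\qquad F(s')=\sum_j\nu_j\|s'(u_j-\bar u)+\bar v\|.$$

At $\tau=0$ we have $\bar u=\bar v$ and $s=1$, so $U(0)=V$. For every $\tau$ we have $\sum_jw_j=\sum_jv_j$.

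*Step 2: Its geometry.* The vectors $\bar u$ and $\bar v$ have norm $O(k^{-1/2})$. Their inner products with each $u_j$ and each $v_j$ are $O(1/k)$. Hence $F(1)=k+O(1)$ and $s=1+O(1/k)$. It follows that, for $l\ne j$,

$$\|w_j\|=\nu_j\big(1+O(1/k)\big),\quad\|d_j-u_j\|=O(k^{-1/2}),\quad|d_j^\top d_l|+|d_j^\top v_l|=O(1/k).\tag{8}$$

Between $1$ and $s$ we have $F'=k(1+O(k^{-1/2}))$. Therefore

$$\mu=F(s)-k=-\gamma\bar p+O(k^{-1/2}).\tag{9}$$

With dots denoting derivatives in $\tau$, we have $\sum_j|\dot\nu_j|\le2$ and $\sum_j\|\dot u_j\|\le\pi/2$. So $\|\dot{\bar u}\|=O(1/k)$, then $\dot s=O(1/k)$, and finally $\sum_j\|\dot w_j\|=O(1)$. Thus the path is $O(1)$-Lipschitz.

*Step 3: The gradient stays bounded.* The first term of (4) vanishes on the path.

By (8), the last sum in (4) is a combination of the $d_l$ and $v_l$ with coefficients $O(1/k)$, plus an error $O(1/k)$. The Gram matrix of the $d_l$ has operator norm $O(1)$, also by (8). So this sum has norm $O(k^{-1/2})$.

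By (8) and (9), $\mu+\gamma\|w_j\|=\gamma(1-p_j)+O(k^{-1/2})$. Since $e$ is Lipschitz,

$$2\pi G_j=\gamma(1-p_j)u_j-e(u_j,v_j)+O(k^{-1/2}).$$

If $p_j=0$, the leading part is $\gamma v_j-\gamma v_j=0$. If $p_j=1$, it is $-e(z_j,v_j)=0$. At most one gate has $0<p_j<1$, and for that gate it is $O(1)$. Therefore

$$\|G(U(\tau))\|=O(1)\qquad\text{for all }\tau\in[0,k].$$

*Step 4: Steering.* Put $U_t=U(\min\{\eta t,k\})$. For $k\ge C$ its rows have norms in $[1/(2k),3]$.

Suppose $\|W-U_t\|\le\rho\le1/(4k^2)$. Each row direction of $W$ is then within $1/k$ of that of $U_t$. By (8), Lemma B.1(i) applies to $W$ for $k\ge C$. By Lemma B.2, $\|G(W)\|=O(1)+O(k^2\rho)=O(1)$.

So, once $\beta\theta\ge C$, Lemma B.3 applies with $a=a_0$, $\kappa=1$ and $B=O(1)$. With probability at least $1-\delta_T$ we have $\|W_t-U_t\|\le\rho$ for all $t\le T$.

*Step 5: The final state.* The rows of $U(k)$ are $s(z_j-\bar z)+\bar v$, where $\bar z=\frac1k\sum_jz_j$. So every $W$ within $\rho$ of $U(k)$ has $\|w_j-z_j\|=O(k^{-1/2})$ and $\|w_j\|=1+O(1/k)$.

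Also, any two distinct vectors among $d_1,\dots,d_k,v_1,\dots,v_k$ have inner product $O(1/k)$. In each degree $m\ge2$ the cross terms therefore total $O(1)$, uniformly in $m$. Hence

$$R(W)\ge\sum_{m\ge2}\sigma_m^2\Big\|\sum_j\|w_j\|d_j^{\otimes m}-\sum_jv_j^{\otimes m}\Big\|^2\ge\Big(\frac14-\frac1{2\pi}\Big)\big(2k-O(1)\big).\qquad∎$$

### B.3 Proofs of Theorem 3.2 and Corollary 3.3

Here the reference path is a clean gradient flow, so the adversary only has to cancel deviations from it.

**Lemma B.4.** *Let $k\ge2$, and let $z_1,\dots,z_k$ be orthonormal and orthogonal to all the $v_i$. Start the flow $\dot U=-G(U)$ from rows*

$$w_j=s(z_j-\bar z)+\bar w,\qquad s>0,\quad0\ne\bar w\in\mathrm{span}(\bar z,\bar v),\quad\bar w^\top\bar v\ge0.$$

*The flow exists for all time, and $R(U)\ge(k-1)/(4\pi)$ along it. There is $\epsilon>0$ such that at all times the row norms lie in $[\epsilon,1/\epsilon]$ and $|d_j^\top d_l|\le1-\epsilon$ for $j\ne l$. This $\epsilon$ depends only on $k$, the initial $s$, and the initial coordinates of $\bar w$ in the basis $\bar z,\bar v$.*

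*Proof.* Rows of this form have a common norm $\ell$, with $\ell^2=s^2(1-1/k)+\|\bar w\|^2$. They have a common mutual angle $\phi$, with $2\ell\sin(\phi/2)=\sqrt2\,s$. They also make a common angle $\psi$ with all the $v_i$. Since $k\cos^2\psi\le1$, we have $\psi\in[\pi/4,3\pi/4]$.

Put $q=\phi+(k-1)\sin\phi-k\sin\psi/\ell$. By (5),

$$2\pi G_j=qw_j+k(\pi-\phi)\bar w-k(\pi-\psi)\bar v.$$

So the flow preserves the form of the rows. It reduces to a three-dimensional system that does not involve $n$:

$$2\pi\dot s=-qs,\qquad2\pi\dot{\bar w}=-\big(q+k(\pi-\phi)\big)\bar w+k(\pi-\psi)\bar v.$$

From $\phi\le\pi\sin(\phi/2)$ we get $q\le k(\pi s-1)/(\sqrt2\,\ell)$. Hence $s$ never falls below $\min\{s(0),1/\pi\}$. The risk does not increase and $\|f_U\|_2\ge\ell/\sqrt2$, so $\ell$ is bounded above. Thus the flow is global and $q$ is bounded.

The quantity $y=\bar w^\top\bar v$ satisfies a linear equation with a bounded coefficient and source $(\pi-\psi)/(2\pi)\ge1/8$. Since $y(0)\ge0$, it is bounded away from zero after any positive time. Together with $\bar w(0)\ne0$, this gives $\inf\|\bar w\|>0$. The bound on the angles now follows from

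$$1-\cos\phi=s^2/\ell^2,\qquad1+\cos\phi\ge2\|\bar w\|^2/\ell^2.$$

Finally, every row is orthogonal to the $(k-1)$-dimensional space $\mathrm{span}(v_1,\dots,v_k)\cap\bar v^\perp$. On this space, $\sum_j\ell\,d_jd_j^\top-\sum_jv_jv_j^\top$ is minus the identity. So Hermite degree $2$ alone contributes at least $\sigma_2^2(k-1)$ to the risk. ∎

**Proof of Theorem 3.2.** In this proof, constants may depend on $k$ and $\delta$.

Project the rows of $W_0$ off the span of the $v_i$, to get $\widetilde W$. Then $\mathbb E\|W_0-\widetilde W\|^2=k^2/n$ and $\mathbb E\|\widetilde W\widetilde W^\top-I\|^2=O(1/n)$. The polar factor $Z$ of $\widetilde W$ has orthonormal rows orthogonal to the $v_i$, and $\|\widetilde W-Z\|\le\|\widetilde W\widetilde W^\top-I\|$. By Markov's inequality there is a constant $A$ with $\|W_0-Z\|\le A/\sqrt n$, with probability at least $1-\delta$.

Condition on such a $W_0$. Apply Lemma B.4 from $Z$, that is, with $s=1$ and $\bar w=\bar z$. Put $U_t=U(\eta t)$ and $\rho=\kappa=2A/\sqrt n$.

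For $n\ge C'$, Lemma B.1(ii) holds with a constant $a$ whenever $\|W-U_t\|\le\rho$. Lemma B.2 and the flow equation give

$$\Big\|G(W)+\frac{U_{t+1}-U_t}\eta\Big\|=O(\rho+\eta)=O(n^{-1/2})\le a\beta\theta-\kappa,$$

provided $C'$ is large. By Lemma B.3, $\|W_t-U_t\|\le\rho$ for all $t\le T$, except with probability $3Te^{-\eta_0/\eta}$.

On this event $\sqrt{R(W_t)}\ge\sqrt{R(U_t)}-\sqrt k\,\rho$. Since $4\pi<16$, the claim follows for $n\ge C'$. ∎

**Proof of Corollary 3.3.** By Step 4 above, at step $\lceil k/\eta\rceil$ the iterate is within $\rho$ of $U(k)$, except with probability $\delta_T$. The matrix $U(k)$ has the form in Lemma B.4, with $\bar w=\bar v$.

From then on the adversary steers along the flow started at $U(k)$, using magnitude $\theta'$. We apply Lemma B.3 with radius $2\rho$ and $\kappa=\rho$. As in the last proof, its hypotheses hold once $\rho$ is small in terms of $k$ and $\beta\theta'$, and $\eta$ is then small enough. The risk bound follows in the same way. ∎

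## Appendix C. Estimates for two perturbed recursions

**Lemma C.1.** *Let $Q$ be a symmetric matrix of order $1$ or $2$, with $0\preceq Q\preceq I$. Suppose that for $t\ge t_0$,*

$$y_{t+1}=Qy_t+z_t+S_{t+1}-S_t,\qquad\|S_t\|\le\epsilon.$$

*Let $\bar y$ solve the same recursion with $S=0$ and $\bar y_{t_0}=y_{t_0}$. Then $\|y_t-\bar y_t\|\le3\epsilon$. In order $1$, if the recursion for $y$ holds with $\le$ or with $\ge$, the corresponding one-sided bound holds.*

*Proof.* In order $1$, summation by parts gives

$$y_t-\bar y_t=S_t-Q^{t-1-t_0}S_{t_0}-\sum_{t_0<i<t}(1-Q)Q^{t-1-i}S_i.$$

The subtracted terms form a convex combination, so the right side is at most $2\epsilon$ in absolute value. The one-sided versions follow because $Q\ge0$. In order $2$, diagonalizing $Q$ gives the bound $2\sqrt2\,\epsilon$. ∎

The next lemma is a form of Hajek's drift argument [17].

**Lemma C.2.** *Let $\Delta_{t+1}=\Delta_t+\eta Y_t$ be an adapted process with $\|\Delta_0\|\le\rho/2$, and let $0<\kappa\le K$. Suppose that*

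- *$\mathbb E_t\exp(\|Y_t\|/K)\le2$ whenever $\|\Delta_t\|\le\rho$;*
- *$\mathbb E_t\langle Y_t,\Delta_t\rangle\le-\kappa\|\Delta_t\|$ whenever $\rho/2\le\|\Delta_t\|\le\rho$.*

*If $\eta\le\kappa\rho/(4K^2)$, then*

$$\mathbb P\big[\max_{t\le T}\|\Delta_t\|>\rho\big]\le3T\exp\Big(-\frac{\kappa\rho}{12\eta K^2}\Big).$$

*Proof.* Put $D_t=\|\Delta_t\|$ and $\lambda=\kappa/(6\eta K^2)$, so that $\lambda\eta\le1/(2K)$. The first hypothesis gives

$$\mathbb E_t\|Y_t\|^2\le2K^2,\qquad\mathbb E_t\big[\|Y_t\|^2e^{\|Y_t\|/(2K)}\big]\le6K^2.$$

Suppose $\rho/2\le D_t\le\rho$. By concavity of the square root,

$$\mathbb E_t[D_{t+1}-D_t]\le\mathbb E_t\frac{2\eta\langle Y_t,\Delta_t\rangle+\eta^2\|Y_t\|^2}{2D_t}\le-\eta\kappa+\frac{2\eta^2K^2}\rho\le-\frac{\eta\kappa}2.$$

Using $e^z\le1+z+\frac12z^2e^{|z|}$ and $|D_{t+1}-D_t|\le\eta\|Y_t\|$, we get

$$\mathbb E_te^{\lambda(D_{t+1}-D_t)}\le1-\tfrac12\lambda\eta\kappa+3\lambda^2\eta^2K^2=1.$$

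If instead $D_t<\rho/2$, then $\mathbb E_te^{\lambda D_{t+1}}\le2e^{\lambda\rho/2}$.

Let $\tau$ be the first time that $D_t>\rho$. The two cases together give $\mathbb Ee^{\lambda D_{T\wedge\tau}}\le(2T+1)e^{\lambda\rho/2}$. By Markov's inequality, $\mathbb P[\tau\le T]\le3Te^{-\lambda\rho/2}$, which is the claim. ∎
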